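\documentclass[12pt]{article}
\usepackage{mathtools,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Br}{\mathbb{B}}
\newcommand{\Ke}{\mathbb{K}}
\newcommand{\aff}{\mathfrak{a}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Mechanical systems with autonomous estimation error dynamics:\\
symmetric spaces and two exceptional families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which mechanical systems, with measured position
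and known velocity-independent forces, admit a smooth finite-dimensional
observer whose error obeys an autonomous differential equation. The error
may be any nondegenerate function of the plant and observer states,
provided that half of its components form a measured position error. Such
an observer exists locally if and only if the kinetic energy metric is
locally a product of symmetric spaces, brachistochrone metrics and
zero-energy Kepler metrics. The error dynamics can then be made
differentially equivalent to a stable linear system. A complete metric
satisfies the condition at every point exactly when its curvature tensor
is parallel. For fully actuated systems we find the least order of such
an observer. We also construct observers of this kind that converge
almost globally on compact symmetric spaces, and globally on simply
connected symmetric spaces of nonpositive curvature, with no bound on the
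velocity. The results are applied to the spherical pendulum and the
two-link arm.
\end{abstract}

\section{Introduction}

The error of a Luenberger observer evolves independently of the trajectory
being estimated. Its gains can therefore be chosen once, for all motions
and all inputs. Much of nonlinear observer theory seeks to keep this
property. Linearization by output injection~\cite{KI,KR}, possibly after
a dynamic extension~\cite{CM}, keeps it by a change of coordinates.
Invariant observers~\cite{BMR,LTM,MTH,BB} keep it by replacing subtraction
with a group operation.

Koldychev and Nielsen~\cite{KoNi} use both a group error and output
injection. Their direct observer for an integrator chain on a linear Lie
group has autonomous error dynamics, and these are linear in logarithmic
coordinates when the whole state is measured. Their second-order example
on $\mathrm{SO}(3)$ is a mechanical system with a \emph{curved}
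configuration space. This is notable because curvature is the classical
obstruction to removing the Coriolis terms by a change of configuration
coordinates~\cite{BS}. It raises the question of what the obstruction to
autonomous error dynamics really is.

For general mechanical systems, Aghannan and Rouchon~\cite{AR} give a
locally convergent intrinsic observer; see also~\cite{WYR}.
Bonnabel~\cite{Bon} obtains global convergence for unforced motion on
Hadamard manifolds, and~\cite{AOV} obtains it in global coordinates by
dynamic scaling. The Coriolis terms can be removed by a linear change of
velocities exactly when Killing fields span the tangent
spaces~\cite{ChMc}, and this form is used for observers in~\cite{VOSS}.
Second-order systems on Lie groups are studied in~\cite{Ng}. None of these
works decides when the error can be made autonomous.

There are recent converse results. Van Goor and Mahony~\cite{vGM}
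characterize the controllable systems that have a model, driven by the
input alone, with constant error. Liu and Shen~\cite{LS} derive curvature
conditions for linear observed systems when the error is defined by a
given connection on the state space. In our problem the observer may
depend arbitrarily on the output. Its dimension and its error function
are both unknown.

We consider plants with measured position and velocity-independent forces,
and errors that contain a measured position error
(Definition~\ref{def:obs}). The contributions are as follows.
Theorem~\ref{thm:main} lists all kinetic energy metrics for which the
error can locally be made autonomous, and shows that it can then also be
linearized. The list consists of products of symmetric spaces with the
metrics $|dx|^2/x_1$ and $|dx|^2/|x|$. For complete metrics, existence at
every point is equivalent to
\[
\nabla R=0
\]
(Corollary~\ref{cor:complete}), in place of the classical condition
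$R=0$. Theorem~\ref{thm:order} gives the least observer order for fully
actuated plants. Among locally symmetric spaces, that order equals the
order of the plant only for those locally isometric to a Lie group with a
bi-invariant metric, which is the setting of~\cite{KoNi}.
Theorem~\ref{thm:global} gives almost global observers on compact
symmetric spaces, such as spheres and Grassmannians, and global ones on
simply connected symmetric spaces of nonpositive curvature.
Section~\ref{sec:examples} contains examples.

\section{Motivation}

For the system $\dot X=X\omega$, $\dot\omega=u$, $Y=X$ on a linear Lie
group, the direct observer of~\cite{KoNi} without its innovation terms is
\begin{equation}\label{eq:direct}
\dot{\hat X}=Y\hat\omega Y^{-1}\hat X,\qquad \dot{\hat\omega}=u.
\end{equation}
The conjugation by $Y$ makes the error autonomous, and it appears to need
a group structure.

It can be read in another way. Regard the position estimate as the
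transformation $\gamma(X)=\hat X^{-1}X$, and the velocity estimate as the
vector field $Z(X)=X\hat\omega$. The reflection $X\mapsto YX^{-1}Y$ about
the measured point carries $Z$ to the field
$\xi(X)=-Y\hat\omega Y^{-1}X$. The first equation of~\eqref{eq:direct}
says exactly that $\partial_t\gamma=d\gamma\circ\xi$. So the observer
stores a vector field, reflects it about the measurement, and moves along
the reflected field.

This description makes sense on any symmetric space. We will show that
every observer with autonomous error forces the existence of fields that
can be reflected in this way, to first order. The classification follows
by finding the metrics that have enough such fields.

\section{Notation and Preliminaries}

All manifolds and maps are smooth. Let $(Q,g)$ be a connected Riemannian
manifold of dimension $m$, with Levi-Civita connection $\nabla$ and
curvature $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. We write $D_t$ for
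the covariant derivative along a curve, $\mathcal L$ for the Lie
derivative, and $\nabla Z(q)$ for the linear map $w\mapsto\nabla_wZ$ on
$T_qQ$. Standard geometric facts are taken from~\cite{KoNo,Hel}.

For gains $a_0,a_1>0$ put
\begin{equation}\label{eq:A}
A\coloneqq\begin{pmatrix}-a_1I_m&I_m\\-a_0I_m&0\end{pmatrix}.
\end{equation}
Sternberg's theorem~\cite{Ste} states that a vector field is smoothly
equivalent to its linear part near an equilibrium if that part is Hurwitz
and its eigenvalues satisfy no relation $\lambda_j=\sum k_i\lambda_i$
with integers $k_i\ge0$, $\sum k_i\ge2$. If $a_1^2\le4a_0$, all
eigenvalues of $A$ have real part $-a_1/2$, so the theorem applies to any
vector field with linear part $A$.

\subsection{Affine fields and mirror fields}

A local diffeomorphism is \emph{affine} if it preserves $\nabla$. A vector
field $\xi$ is affine if its flow is affine, or equivalently if
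\begin{equation}\label{eq:affine}
\nabla_w(\nabla\xi)=R(w,\xi)\quad\text{for all }w.
\end{equation}
On a connected open set $U$, an affine map or field is determined by its
value and first derivative at one point. The affine fields on $U$ thus
form a finite-dimensional space $\aff(U)$.

\begin{definition}
A vector field $Z$ on $U$ is a \emph{mirror field} if for every $q\in U$
there is a field $\sigma_qZ\in\aff(U)$ such that
\begin{equation}\label{eq:mirror}
(\sigma_qZ)(q)=-Z(q),\qquad \nabla(\sigma_qZ)(q)=\nabla Z(q).
\end{equation}
\end{definition}

The field $\sigma_qZ$ is unique, linear in $Z$ and smooth in $q$. Mirror
fields form a vector space. They are preserved by affine maps and by
restriction to connected open subsets.

By repeated use of the local de Rham theorem, each point $q_0$ has
arbitrarily small neighbourhoods that are Riemannian products of balls,
\begin{equation}\label{eq:derham}
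U=U_0\times U_1\times\dots\times U_l .
\end{equation}
Here $U_0$ is Euclidean. For $i\ge1$, the factor $U_i$ has dimension at
least two, and it and all smaller concentric balls have irreducible
holonomy. We call these $U_i$ the \emph{irreducible factors}. None of them
is flat.

\begin{lemma}\label{lem:split}
The affine fields of~\eqref{eq:derham} are the sums of affine fields of
the factors. The same holds for mirror fields, and
$\sigma_qZ=\sum_i\sigma_{q_i}Z_i$. On an irreducible factor, every affine
field $\xi$ satisfies
\begin{equation}\label{eq:homothety}
\mathcal L_\xi g=2\lambda(\xi)g,\qquad
\xi(|R|^2)=-4\lambda(\xi)|R|^2
\end{equation}
for a constant $\lambda(\xi)$. If the affine fields span all tangent
spaces of that factor, then its curvature tensor vanishes nowhere, and
each affine field on it that has a zero is a Killing field.
\end{lemma}

\begin{proof}
For affine $\xi$, the operator $\mathcal L_\xi$ commutes with $\nabla$.
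It is therefore a derivation of the algebra of parallel endomorphism
fields. The tangent spaces of the factors are the isotypic components of
the holonomy representation, so the projections $\pi_i$ onto them are
central idempotents of this algebra. A derivation annihilates central
idempotents. Hence $[\pi_i,\nabla\xi]=\mathcal L_\xi\pi_i=0$, and
$\nabla\xi$ is block diagonal. By~\eqref{eq:mirror}, so is $\nabla Z$ for
a mirror field $Z$. A field with block diagonal covariant derivative is a
sum of fields on the factors, and the first two assertions follow.

On an irreducible factor the parallel symmetric tensor $\mathcal L_\xi g$
is a constant multiple of $g$. The scaling law of curvature then
gives~\eqref{eq:homothety}. If the affine fields span, the zero set of $R$
is open, because it is invariant under their flows. It is also closed and
is not the whole factor, so it is empty. At a zero of $\xi$, the second
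equation in~\eqref{eq:homothety} now gives $\lambda(\xi)=0$.
\end{proof}

\subsection{Model spaces}\label{sec:models}

On a symmetric space the geodesic reflection $s_q$ about any point is an
isometry. Every Killing field $Z$ is then a mirror field, with
$\sigma_qZ=(s_q)_*Z$. For $w\in T_qQ$, let $\tau_qw$ be the Killing field
with value $w$ and zero covariant derivative at $q$. Then
\begin{equation}\label{eq:tau}
\sigma_qZ=Z-2\tau_q(Z(q)).
\end{equation}
On a Lie group with a bi-invariant metric, $\sigma_q$ takes left-invariant
fields to right-invariant fields, which generate left translations.

Two further families will be needed:
\begin{align*}
\Br^n&\coloneqq\big(\{x\in\Real^n:x_1>0\},\ |dx|^2/x_1\big),&&n\ge2,\\
\Ke^n&\coloneqq\big(\Real^n\setminus\{0\},\ |dx|^2/|x|\big),&&n\ge3.
\end{align*}
The geodesics of $\Br^n$ are the brachistochrones. The metric of $\Ke^n$
is the Jacobi metric of the Kepler problem at zero energy. Both have the
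form $|dx|^2/P$, where the Euclidean gradient $p\coloneqq DP$ has length
one. For any metric of that form,
\[
\nabla Z=DZ-\frac{C(Z)}{2P},\qquad
C(Z)\coloneqq(p^\top Z)I+Zp^\top-pZ^\top ,
\]
and $C(Z)p=Z$. Equations~\eqref{eq:mirror} for $\xi=\sigma_xZ$ become
\begin{equation}\label{eq:mirrorP}
\xi(x)=-Z(x),\qquad D\xi(x)=DZ(x)-C(Z(x))/P(x).
\end{equation}

On $\Br^n$, let $Z$ be $\partial_1$ or $x_1\partial_j-x_j\partial_1$ with
$j\ge2$. The second right-hand side in~\eqref{eq:mirrorP} equals $\mu I$,
where $\mu=-p^\top Z(x)/x_1$. So~\eqref{eq:mirrorP} is solved by the field
$x'\mapsto\mu x'+b$ with $b=-Z(x)-\mu x$. Since $b_1=0$, this field is
homothetic for $\Br^n$, and hence affine.

On $\Ke^n$, let $Z=c$ be constant. Then~\eqref{eq:mirrorP} is solved by
the linear homothetic field with matrix
\begin{equation}\label{eq:kepler}
-\big((x^\top c)I+cx^\top-xc^\top\big)/|x|^2 .
\end{equation}
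These matrices span $\Real I\oplus\mathfrak{so}(n)$ as $c$ ranges over
$\Real^n$ and $x$ over any nonempty open set.

With $r=2\sqrt P$, the two metrics are $dr^2+4r^{-2}\sum_{j\ge2}dx_j^2$
and $dr^2+\frac14r^2g_{S^{n-1}}$. The radial and tangential sectional
curvatures are $-2/r^2$ and $-1/r^2$ for $\Br^n$, and $0$ and $3/r^2$ for
$\Ke^n$. Neither space is locally a product: $\Br^n$ is negatively curved,
and a splitting of $\Ke^n$ would make $\partial_r$ parallel. In both,
$|R|$ is nonconstant, and homotheties act transitively and scale $r$ as a
length. Therefore
\begin{equation}\label{eq:nablaR}
|\nabla R|^2=c\,r^{-6}
\end{equation}
with a constant $c>0$ that depends only on the space.

For each model space of dimension $n$, the table below gives an
$n$-dimensional space $\mathcal V$ of mirror fields that spans the tangent
space at a chosen point $o$. It also gives a Lie group $\mathsf G$ of
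affine maps whose generating fields include $\sigma_q\mathcal V$ for all
$q$.

\begin{center}\small
\begin{tabular}{llll}
\hline
Model & $\mathcal V$ & $\mathsf G$ & $\nu\coloneqq\dim\mathsf G$\\
\hline
$\Real^n$ & constant fields & translations & $n$\\
compact simple group & left-invariant fields & left translations & $n$\\
$\Br^n$ & $\partial_1,\ x_1\partial_j-x_j\partial_1$
 & $x\mapsto e^sx+b,\ b_1=0$ & $n$\\
$\Ke^n$ & constant fields & dilations, rotations & $1+\binom n2$\\
other irreducible & $\tau_o(T_oM)$ & $\mathrm{Isom}(M)$
 & $\dim\mathrm{Isom}(M)$\\
\quad symmetric space $M$&&&\\
\hline
\end{tabular}
\end{center}

\section{Problem Statements}

Consider the mechanical system
\begin{equation}\label{eq:plant}
\dot q=v,\qquad D_tv=f(q,u),\qquad y=q,
\end{equation}
with state $x=(q,v)\in TQ$. The known input is piecewise continuous and
takes values in a nonempty subset $\mathcal U$ of a Euclidean space. The
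force $f$ includes any potential forces. Underactuated and unforced
systems are allowed. We call~\eqref{eq:plant} \emph{fully actuated at}
$q_0$ if the vectors $f(q_0,u)-f(q_0,u')$, with $u,u'\in\mathcal U$, span
$T_{q_0}Q$.

\begin{definition}\label{def:obs}
An \emph{observer with autonomous error} of order $N$ at $x_0=(q_0,v_0)$
consists of a system $\dot z=F(z,y,u)$, $z\in\Real^N$, and a function
\[
e(x,z)=\big(e_1(q,z),\,e_2(q,v,z)\big)\in\Real^m\times\Real^m .
\]
Both are defined near a point $(x_0,z_0)$ at which $e=0$, and they satisfy
the following conditions.
\begin{itemize}
\item[(a)] At $(x_0,z_0)$, $\partial_xe$ is invertible and $\partial_ze$
is surjective.
\item[(b)] There is a vector field $\Lambda$ with $\Lambda(0)=0$ such that
$\dot e=\Lambda(e)$ for all $(x,z)$ near $(x_0,z_0)$ and all
$u\in\mathcal U$.
\end{itemize}
The error is \emph{linearizable to} $A$ if a diffeomorphism fixing $0$
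carries $\Lambda$, near $0$, to $\dot\varepsilon=A\varepsilon$.
\end{definition}

Condition (a) is the local form of the notion of error function
in~\cite[Definition 3.1]{vGM}. It says that the equation $e=0$ assigns an
estimate to each $z$, and that every state near $x_0$ is a possible
estimate. The block $e_1$ is the measured position error. It corresponds
to $y-\hat y$ in~\cite{KI} and to $\log(Y^{-1}\hat X)$ in~\cite{KoNi}.

\begin{remark}
The measured block is an essential hypothesis. It says that the innovation
is an output of the error system. Suppose that it were dropped. A plant of
the form $\dot x=M(y)x+b(y,u)$, as in~\cite{ChMc,VOSS}, has the constant
``error'' $\Phi^{-1}(x-\hat x)$, where $\hat x$ is a copy of the plant and
$\dot\Phi=M(y)\Phi$. The dependence on the trajectory has then only been
moved into $\Phi$. The errors $z-T(x)$ of~\cite{KK} also have no measured
block in general, and our negative results do not apply to them.
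\end{remark}

\begin{problem}\label{p1}
Find all systems~\eqref{eq:plant} that have an observer with autonomous
error, and decide when the error can be made linearizable.
\end{problem}

\begin{problem}\label{p2}
For a fully actuated system, find the least order of such an observer.
\end{problem}

\begin{problem}\label{p3}
On a symmetric space, construct such an observer on the whole state space,
with convergence from almost every initial error.
\end{problem}

\section{Proposed Observers}

The state of each observer is a pair $(\gamma,Z)$, consisting of an affine
map and a vector field. A point $o\in Q$ is fixed. The estimates are
$\hat q\coloneqq\gamma^{-1}(o)$ and $\hat v\coloneqq Z(y)$.

\subsection{A local observer on products of model spaces}

Suppose that a neighbourhood of $o=q_0$ is an open subset of a product of
model spaces. Let $\mathcal V$ and $\mathsf G$ be the products of the
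entries in the table, and let $\mathfrak g$ be the space of generating
fields of $\mathsf G$. Put $\ell(\eta)\coloneqq-\exp_\eta^{-1}(o)$ for
$\eta$ near $o$. Since $\mathfrak g$ spans $T_oQ$, we can choose fields
$\kappa_\eta\in\mathfrak g$, smooth in $\eta$, with
$\kappa_\eta(\eta)=\ell(\eta)$ and $\kappa_o=0$. The observer on
$\mathsf G\times\mathcal V$ is
\begin{equation}\label{eq:local}
\begin{aligned}
\partial_t\gamma&=d\gamma\circ
 \big(\sigma_yZ-a_1\gamma^*\kappa_{\gamma(y)}\big),\\
(\partial_tZ)(y)&=f(y,u)-(\nabla_ZZ)(y)+a_0(\gamma^*\ell)(y).
\end{aligned}
\end{equation}
The second line determines $\partial_tZ\in\mathcal V$, because evaluation
$\mathcal V\to T_yQ$ is an isomorphism for $y$ near $o$.

\subsection{A global observer on symmetric spaces}

Let $Q$ be a symmetric space. Here $\mathsf G$ denotes the identity
component of its isometry group, and $\mathfrak g$ its space of Killing
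fields.

\begin{assumption}\label{ass:V}
The function $V:Q\to[0,\infty)$ is a proper Morse function whose only local
minimum is $o$. Its Hessian at $o$ equals $g$, and $|dV|^2/(1+V)$ is
bounded.
\end{assumption}

If $Q$ is compact, a Morse function with one local minimum
exists~\cite{Mor}, and its Hessian can be normalized by a diffeomorphism.
If $Q$ is simply connected with nonpositive curvature, take
$V=\frac12\dist(o,\cdot)^2$. On products, take sums.

With $\alpha\coloneqq\grad(V\circ\gamma)(y)$ and a gain $k>0$, the observer
on $\mathsf G\times\mathfrak g$ is
\begin{equation}\label{eq:global}
\begin{aligned}
\partial_t\gamma&=d\gamma\circ(\sigma_yZ-a_1\tau_y\alpha),\\
\partial_tZ&=\tau_y\big(f(y,u)-(\nabla_ZZ)(y)+a_0\alpha\big)
 -\tfrac k2(Z+\sigma_yZ).
\end{aligned}
\end{equation}
The gradient innovation follows~\cite{LTM}. The last term vanishes at $y$
and serves to keep the internal state bounded.

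\section{Estimation Error Functions}

We measure the error of a pair $(\gamma,Z)$ by the point of $TQ$ given by
\begin{equation}\label{eq:error}
\eta\coloneqq\gamma(q),\qquad W\coloneqq d\gamma\,(v-Z(q)).
\end{equation}
Errors obtained by moving the state with a transformation are familiar
from equivariant observers~\cite{MTH} and from tracking on homogeneous
spaces~\cite{WK}.

\begin{lemma}\label{lem:key}
Let $\gamma$ be a time-dependent affine map with
$\partial_t\gamma=d\gamma\circ\xi$. For a vector field $w$ along a curve,
\begin{equation}\label{eq:transport}
D_t(d\gamma\,w)=d\gamma\,(D_tw+\nabla_w\xi).
\end{equation}
If $Z$ is any time-dependent vector field and $w=v-Z(q)$, then along
solutions of~\eqref{eq:plant},
\begin{equation}\label{eq:key}
\begin{aligned}
\dot\eta&=W+d\gamma\,(\xi+Z)(q),\\
D_tW&=d\gamma\,\big(\nabla_w(\xi-Z)+f-\nabla_ZZ-\partial_tZ\big)(q).
\end{aligned}
\end{equation}
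\end{lemma}

\begin{proof}
With $\gamma$ frozen, the left side of~\eqref{eq:transport} is
$d\gamma\,D_tw$, because $\gamma$ is affine. With $w=c'(0)$ frozen, it is
$D_t\partial_s\gamma(c(s))=D_s\partial_t\gamma(c(s))=d\gamma\,\nabla_w\xi$
at $s=0$. Adding the two contributions proves~\eqref{eq:transport}.
Equations~\eqref{eq:key} follow from $\dot\eta=d\gamma\,(v+\xi(q))$ and
$D_tw=f-\partial_tZ-\nabla_ZZ-\nabla_wZ$.
\end{proof}

The mirror conditions~\eqref{eq:mirror} cancel the terms $\xi+Z$ and
$\nabla_w(\xi-Z)$ in~\eqref{eq:key}. The next result shows that every
autonomous error has the form~\eqref{eq:error}.

\begin{proposition}\label{prop:normal}
Consider an observer with autonomous error at $(q_0,v_0)$. On a small
connected neighbourhood $U$ of $q_0$ there are affine embeddings
$\gamma_z$ and vector fields $Z_z$, smooth in $z$ near $z_0$, with
$\gamma_{z_0}=\mathrm{id}$ and $Z_{z_0}(q_0)=v_0$, that have the following
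properties.
\begin{itemize}
\item[(a)] The error~\eqref{eq:error} of $(\gamma_z,Z_z)$ is the image of
$e$ under a local diffeomorphism sending $0$ to $(q_0,0)$.
\item[(b)] Define $\chi_z:\Real^N\to\aff(U)$ by
$\chi_z(\delta)=(d\gamma_z)^{-1}(\partial_z\gamma_z\,\delta)$. There are
an endomorphism field $L$ and a vector field $c$ near $q_0$ such that, for
all $z,q,u$, the field $\xi=\chi_z(F(z,q,u))$ satisfies
\begin{equation}\label{eq:S1}
\xi(q)=-Z_z(q),\qquad\nabla\xi(q)=\nabla Z_z(q)+(\gamma_z^*L)(q).
\end{equation}
Moreover,
\begin{equation}\label{eq:S2}
\partial_zZ_z(q)\,F(z,q,u)=f(q,u)-(\nabla_{Z_z}Z_z+\gamma_z^*c)(q).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
The matrix $\partial_xe$ is block triangular, so $\partial_qe_1$ and
$\partial_ve_2$ are invertible. Differentiating
\[
\partial_qe_1\,v+\partial_ze_1\,F=\Lambda_1(e)
\]
with respect to $v$ shows that $\partial\Lambda_1/\partial e_2$ is
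invertible. Thus $(e_1,\dot e_1)=(e_1,\Lambda_1(e))$ is a locally
diffeomorphic image of $e$.

Put $\gamma_z=e_1(\cdot,z_0)^{-1}\circ e_1(\cdot,z)$, $\eta=\gamma_z(q)$
and $W=\dot\eta$. Then $(\eta,W)$ is also a locally diffeomorphic image of
$e$. In particular $W$ does not depend on $u$, and $D_tW=H(\eta,W)$ for a
smooth map $H$. Since $W$ is affine in $v$ with linear part $d\gamma_z$,
we can write $W=d\gamma_z(v-Z_z(q))$. This defines $Z_z$ and proves (a).

Now compute $D_tW$ with a constant input. The function $F$ does not depend
on $v$, so the result is a polynomial in $v$ of degree at most two, with
quadratic part $(\nabla d\gamma_z)(v,v)$. Differentiating twice in $v$ at
$v=Z_z(q)$ gives
\[
2(\nabla d\gamma_z)(w,w)
=\partial_W^2H(\gamma_z(q),0)(d\gamma_zw,d\gamma_zw).
\]
For $z=z_0$ the left side is zero, so $\partial_W^2H(\eta,0)=0$ for all
$\eta$ near $q_0$. The same identity then shows that every $\gamma_z$ is
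affine near $q_0$. Consequently $\chi_z$ takes values in $\aff(U)$, and
Lemma~\ref{lem:key} applies with $\xi=\chi_z(F)$.

Because $\dot\eta=W$, the first line of~\eqref{eq:key} gives
$\xi(q)=-Z_z(q)$. The second line equals $H(\eta,W)$. Comparing
$v$-derivatives and values at $v=Z_z(q)$ gives the remaining equations,
with $L=\partial_WH(\cdot,0)$ and $c=H(\cdot,0)$.
\end{proof}

\begin{remark}
If $\Lambda$ is itself linear, then $\ddot e_1$ is linear in
$(e_1,\dot e_1)$, and so it is affine in $v$. Its quadratic part
$\nabla de_1(v,v)$ vanishes, and $g$ is flat near $q_0$. On a curved
space, therefore, linearizing coordinates cannot retain the measured
block.
\end{remark}

\begin{proposition}\label{prop:span}
If there is an observer with autonomous error at $(q_0,v_0)$, then some
neighbourhood of $q_0$ has a frame of mirror fields.
\end{proposition}

\begin{proof}
Let $\mathfrak s\subseteq T_{q_0}Q$ be the space of values at $q_0$ of
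mirror fields defined near $q_0$. We must show that
$\mathfrak s=T_{q_0}Q$. The space $\mathfrak s$ is invariant under the
differentials of affine maps fixing $q_0$. It contains the tangent space
$T_0$ of the Euclidean factor, since parallel fields are mirror fields.

Put $\tilde Z_z=(\gamma_z)_*Z_z$, and work on a neighbourhood of $q_0$
contained in $\gamma_z(U)$ for all $z$ near $z_0$. Pushing~\eqref{eq:S1}
forward shows that at each point there is an affine field with value
$-\tilde Z_z$ and derivative $\nabla\tilde Z_z+L$. The term $L$ does not
depend on $z$. Hence $\tilde Z_z-\tilde Z_{z_0}$ is a mirror field.

Fix $w\in T_{q_0}Q$. Since $\partial_ze$ is surjective, there is a curve
$z(t)$ with $z(0)=z_0$ and $e(q_0,v_0+tw,z(t))=0$. Thus $\gamma_{z(t)}$
fixes $q_0$, and $Z_{z(t)}(q_0)=v_0+tw$. Writing
$h_t=d\gamma_{z(t)}(q_0)$, we obtain
\begin{equation}\label{eq:ins}
h_t(v_0+tw)-v_0\in\mathfrak s .
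\end{equation}

By~\eqref{eq:transport}, $\dot h_t=h_t\nabla\xi_t(q_0)$, where the affine
field $\xi_t=\chi_{z(t)}(\dot z)$ vanishes at $q_0$. Surjectivity of
$\partial_ze$ also shows that the affine fields $\chi_{z_0}(\delta)$ span
the tangent spaces near $q_0$. By Lemma~\ref{lem:split},
$\nabla\xi_t(q_0)$ is block diagonal, and is skew-symmetric on each
irreducible factor. So $h_t$ preserves $T_0$ and acts orthogonally on
$T_0^\perp$. As $T_0\subseteq\mathfrak s=h_t\mathfrak s$, it preserves
distances to $\mathfrak s$.

It follows from~\eqref{eq:ins} that $\dist(v_0+tw,\mathfrak s)^2$ is
constant for small $t$. The coefficient of $t^2$ in this polynomial is
$\dist(w,\mathfrak s)^2$. Hence $w\in\mathfrak s$.
\end{proof}

\section{Two Differential Equations}

We first solve the mirror equations~\eqref{eq:mirror} for the metric. We
then study the equation that governs the error of~\eqref{eq:global}.

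\subsection{The mirror equations}

\begin{proposition}\label{prop:class}
An irreducible factor of dimension $n$ that has a frame of mirror fields
is, after shrinking, isometric to an open subset of an irreducible
symmetric space, of $\Br^n$, or of $\Ke^n$. In the last case its affine
fields are the linear fields with matrices in
$\Real I\oplus\mathfrak{so}(n)$, and its mirror fields are the constant
fields.
\end{proposition}

\begin{proof}
By~\eqref{eq:mirror} the affine fields span every tangent space, so
$|R|>0$ by Lemma~\ref{lem:split}.

Suppose first that $\lambda(\xi)=0$ for every affine field. A mirror field
$Z$ then has skew-symmetric derivative everywhere, so it is a Killing
field. The Killing field $Z-\sigma_qZ$ has value $2Z(q)$ and zero
derivative at $q$. At that point,
\[
0=\mathcal L_{Z-\sigma_qZ}R=2\nabla_ZR .
\]
Thus $\nabla R=0$ and the factor is locally symmetric. (This is the
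classical criterion by infinitesimal transvections; see~\cite{ORT}.) From
now on, assume that $\lambda(\xi)\ne0$ for some affine $\xi$.

\emph{Step 1: a flat conformal metric.} Put $P=c_0/|R|$, with a constant
$c_0>0$, and $\bar g=Pg$. By~\eqref{eq:homothety}, affine fields satisfy
\begin{equation}\label{eq:weights}
\xi P=2\lambda(\xi)P,\qquad\mathcal L_\xi\bar g=4\lambda(\xi)\bar g.
\end{equation}
Let $Z$ be a mirror field and $\xi=\sigma_qZ$. At $q$,
equations~\eqref{eq:mirror} give $\mathcal L_Zg=2\lambda(\xi)g$ and
$ZP=-2\lambda(\xi)P$. Hence $\mathcal L_Z\bar g=0$. The metric $\bar g$
therefore has a frame of Killing fields, and the norm of its curvature is
constant. It also has a homothetic field that is not a Killing field, so
this constant is zero.

Shrink the factor and take Euclidean coordinates $x$ for $\bar g$. The
smaller ball is still irreducible, so the preceding formulas hold for all
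its affine and mirror fields.

\emph{Step 2: the conformal factor.} By~\eqref{eq:weights}, the flows of
affine fields consist of Euclidean similarities that multiply $P$ by their
ratio. They preserve $|DP|$ and the eigenvalues of $M\coloneqq P\,D^2P$.
These quantities are therefore constant. Also $DP\ne0$, because
$\xi P\ne0$ for some $\xi$. Since $|DP|^2$ is proportional to $c_0$, we
may assume that $p=DP$ has length one.

Differentiating $|p|^2=1$ gives $Mp=0$ and $D_p(D^2P)=-(D^2P)^2$. Hence
$D_pM=(M-M^2)/P$, and
\[
0=D_p\tr\big(\tfrac12M^2-\tfrac13M^3\big)=\tr\big((M-M^2)^2\big)/P .
\]
The symmetric matrix $M$ is thus a projection, and so is
\[
\Pi\coloneqq D^2(P^2/2)=M+pp^\top .
\]
The trace $\tr\Pi=\Delta(P^2/2)$ is constant, so the entries of $\Pi$ are
harmonic. The sum of their squares is also constant, and its Laplacian is
$2|D\Pi|^2$. Therefore $\Pi$ is constant. The vector field $Pp=D(P^2/2)$
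has derivative $\Pi$ and takes values in $\im\Pi$. After a translation of
coordinates,
\[
Pp=\Pi x,\qquad g=|dx|^2/|\Pi x| .
\]

\emph{Step 3: the rank of $\Pi$.} By~\eqref{eq:weights}, an affine field
has the form $\xi=(\mu I+\Omega)x+b$, with $\Omega$ skew-symmetric and
$\xi P=\mu P$. The last condition reads $(\Pi x)^\top(\Omega x+b)=0$. It
is equivalent to $\Pi\Omega=\Omega\Pi$ and $\Pi b=0$. In particular,
\begin{equation}\label{eq:xiPi}
D\xi\,\Pi x=\Pi\xi(x),\qquad(I-\Pi)\,D\xi\,\Pi=0 .
\end{equation}
By Step 1, a mirror field has the form $Z=Tx+c$ with $T$ skew-symmetric.
Substitute~\eqref{eq:mirrorP} in the first equation of~\eqref{eq:xiPi} and
use $C(Z)p=Z$. This gives
\begin{equation}\label{eq:ZPi}
(I-\Pi)Z(x)=T\Pi x .
\end{equation}
If $a\in\im\Pi$ is orthogonal to $p$, then $C(Z)a\in\im\Pi$. The second
equation of~\eqref{eq:xiPi} then gives $(I-\Pi)Ta=0$.

If $\Pi$ has rank one, the metric is that of $\Br^n$. If its rank is at
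least two, the vectors $a$ span $\im\Pi$ as $x$ varies, so
$(I-\Pi)T\Pi=0$. Applying $I-\Pi$ to~\eqref{eq:ZPi} gives $(I-\Pi)Z=0$.
The mirror fields span, and hence $\Pi=I$. The metric is then $|dx|^2/|x|$,
and $n\ge3$ because this metric is flat for $n=2$.
Equation~\eqref{eq:ZPi} now gives $T=0$, and $\Pi b=0$ gives $b=0$.
Together with Section~\ref{sec:models}, this proves the last assertion.
\end{proof}

\subsection{A differential equation on $TQ$}

\begin{lemma}\label{lem:ode}
Let Assumption~\ref{ass:V} hold and let $a_0,a_1>0$. The equilibrium
$(o,0)$ of
\begin{equation}\label{eq:ode}
\dot\eta=W-a_1\grad V(\eta),\qquad D_tW=-a_0\grad V(\eta)
\end{equation}
is locally exponentially stable. Its basin of attraction $\mathcal D$ is
open and has full measure. If $V$ has no other critical point, then
$\mathcal D=TQ$. If $a_1^2\le4a_0$, there is a diffeomorphism from
$\mathcal D$ onto $\Real^{2m}$ that carries~\eqref{eq:ode} to
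$\dot\varepsilon=A\varepsilon$.
\end{lemma}

\begin{proof}
The function $\mathcal H=a_0V+\frac12|W|^2$ is proper, and
$\dot{\mathcal H}=-a_0a_1|dV|^2$. Since
$|\dot{\mathcal H}|/(1+\mathcal H)$ is bounded, the flow $\Phi_t$ exists
for all real $t$. The critical points of $V$ are isolated, so by LaSalle's
principle every solution tends to a point $(\eta_*,0)$ with
$dV(\eta_*)=0$.

The characteristic polynomial of the linearization at that point is
$\prod_\mu(s^2+a_1\mu s+a_0\mu)$, where $\mu$ runs over the eigenvalues of
the Hessian of $V$. Every equilibrium is thus hyperbolic. At $o$ the
linear part is $A$. At any other critical point some $\mu$ is negative, so
there is a positive root and the stable manifold has positive codimension.
There are countably many such manifolds. This proves the assertions about
stability and about $\mathcal D$.

If $a_1^2\le4a_0$, Sternberg's theorem gives a linearizing diffeomorphism
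$\psi$ from a neighbourhood $\mathcal N$ of $(o,0)$ onto a forward
invariant ellipsoid $\mathcal E$. We extend it along the flow, as
in~\cite{LM}. For $t\ge0$, the map $e^{-tA}\circ\psi\circ\Phi_t$ is a
linearizing diffeomorphism from $\Phi_{-t}\mathcal N$ onto
$e^{-tA}\mathcal E$. These maps extend one another as $t$ increases. Their
domains exhaust $\mathcal D$ and their images exhaust $\Real^{2m}$.
\end{proof}

\section{Estimation Error Dynamics}

\subsection{Existence of local observers}

The following theorem solves Problem~\ref{p1}. Its third condition
involves neither the force nor the input set.

\begin{theorem}\label{thm:main}
For system~\eqref{eq:plant} and a point $q_0\in Q$, the following are
equivalent.
\begin{itemize}
\item[(i)] For some $v_0$ there is an observer with autonomous error at
$(q_0,v_0)$, of some finite order.
\item[(ii)] For every $v_0$, and all $a_0,a_1>0$ with $a_1^2\le4a_0$,
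there is an observer with autonomous error at $(q_0,v_0)$ whose error is
linearizable to the matrix~\eqref{eq:A}.
\item[(iii)] A neighbourhood of $q_0$ is isometric to an open subset of a
Riemannian product in which each factor is a symmetric space, a space
$\Br^n$ with $n\ge2$, or a space $\Ke^n$ with $n\ge3$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i). By Proposition~\ref{prop:span} and
Lemma~\ref{lem:split}, each irreducible factor of a small product
neighbourhood has a frame of mirror fields near its centre.
Proposition~\ref{prop:class} gives (iii).

Assume (iii). Split the symmetric factors locally into Euclidean and
irreducible ones, and use the observer~\eqref{eq:local}. Let
$z_0=(\mathrm{id},Z^0)$, where $Z^0\in\mathcal V$ has $Z^0(q_0)=v_0$. Let
$e$ be the error~\eqref{eq:error}, written in a chart of $TQ$ induced by
coordinates centred at $o$. Its first block depends only on $q$ and
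$\gamma$. The rank conditions hold because $\gamma$ is a diffeomorphism
and both $\mathfrak g$ and $\mathcal V$ span $T_oQ$. By~\eqref{eq:key}
and~\eqref{eq:mirror},
\[
\dot\eta=W-a_1\ell(\eta),\qquad
D_tW=-a_0\ell(\eta)-a_1(\nabla\kappa_\eta)(\eta)\,W .
\]
This system is autonomous. Its last term is of second order at $(o,0)$,
since $\kappa_o=0$. Also $\ell(o)=0$ and $\nabla\ell(o)=I$. The linear
part is therefore $A$, and Sternberg's theorem gives (ii).
\end{proof}

\begin{corollary}\label{cor:complete}
If $Q$ is complete, the conditions of Theorem~\ref{thm:main} hold at every
$q_0\in Q$ if and only if $\nabla R=0$.
\end{corollary}

\begin{proof}
If $\nabla R=0$, then $Q$ is locally isometric to a symmetric space.
Conversely, let (iii) hold everywhere and put $h=|\nabla R|^2$.
By~\eqref{eq:nablaR}, locally $h=\sum_jc_jr_j^{-6}$, where the sum is over
the exceptional factors. The zero set of $h$ is thus open and closed.

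Suppose that it is empty. The forms $dr_j$ are orthonormal, and the
constants $c_j$ belong to a finite set determined by $m$. Comparing both
sides with the smallest $r_j$ gives
\[
|dh|^2=36\sum_jc_j^2r_j^{-14}\ge\epsilon h^{7/3}
\]
for one $\epsilon>0$ on all of $Q$. The positive function $h^{-1/6}$ then
has gradient of length at least $\sqrt\epsilon/6$. By completeness, its
unit-speed curves of steepest descent exist for all time. The function
becomes negative along them, which is a contradiction.
\end{proof}

\subsection{The least order}

We next solve Problem~\ref{p2}.

\begin{theorem}\label{thm:order}
Let~\eqref{eq:plant} be fully actuated at $q_0$ and satisfy the conditions
of Theorem~\ref{thm:main} there. Let $\nu_0,\dots,\nu_l$ be the numbers
assigned by the table in Section~\ref{sec:models} to the
factors~\eqref{eq:derham}. For every $v_0$, the least order of an observer
with autonomous error at $(q_0,v_0)$ is
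\[
m+\nu_0+\dots+\nu_l .
\]
It is attained by~\eqref{eq:local}. It equals $2m$ if and only if every
factor is modelled on a Euclidean space, a compact simple Lie group with a
bi-invariant metric, or a space $\Br^n$.
\end{theorem}

\begin{proof}
The observer~\eqref{eq:local} has the stated order, and the last assertion
is read from the table. For the lower bound, take an observer of order $N$
and apply Proposition~\ref{prop:normal} on a small product neighbourhood
$U$.

\emph{Step 1: counting states.} Fix $z$ near $z_0$ at which $\chi_z$ has
maximal rank, and put $\mathfrak b=\im\chi_z$. Let $\mathcal W$ be the
space of mirror fields $Z$ on $U$ with $\sigma_qZ\in\mathfrak b$ for all
$q\in U$.

The pair $(\gamma_z(q_0),d\gamma_z(q_0))$ determines $\gamma_z$, and the
kernel of its derivative in $z$ is $\ker\chi_z$. By the constant rank
theorem there are local coordinates $(z',z'')$ in which $\gamma$ depends
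only on $z'$ and $\ker\chi$ consists of the $z''$-directions. The image of
$\chi$ then depends only on $z'$. If $\tilde z$ has the same first
coordinate as $z$, subtracting~\eqref{eq:S1} at these two points shows
that $Z_{\tilde z}-Z_z\in\mathcal W$. Differentiating, we find that
$\partial_zZ_z(q_0)$ maps $\ker\chi_z$ into the space $\mathcal W(q_0)$ of
values at $q_0$.

By~\eqref{eq:S1}, the value and derivative of $\chi_z(F(z,q_0,u))$ at
$q_0$ do not depend on $u$. Hence $\delta=F(z,q_0,u)-F(z,q_0,u')$ lies in
$\ker\chi_z$. By~\eqref{eq:S2},
$\partial_zZ_z(q_0)\delta=f(q_0,u)-f(q_0,u')$. Full actuation now gives
\begin{equation}\label{eq:count}
N\ge m+\dim\mathfrak b,\qquad\mathcal W(q_0)=T_{q_0}Q .
\end{equation}

\emph{Step 2: separating the factors.} Write $q_0=(o_0,\dots,o_l)$. Say
that a factor is of the first kind if its model is in the first three rows
of the table. Let $\mathfrak h$ be the sum, over these factors, of the
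spaces of affine fields on $U_i$ that vanish at $o_i$. For every other
factor, $\nu_i=\dim\aff(U_i)$. For $\Ke^n$ this follows from
Proposition~\ref{prop:class}. For a symmetric factor, affine fields are
Killing fields by~\eqref{eq:homothety}, and they extend to the simply
connected model. So $\mathfrak h$ has codimension $\sum\nu_i$ in
$\aff(U)$, and it suffices to prove that
$\mathfrak b+\mathfrak h=\aff(U)$.

Let $\psi=\sum\psi_i$, with $\psi_i\in\aff(U_i)^*$, annihilate
$\mathfrak b+\mathfrak h$. For $Z\in\mathcal W$,
\begin{equation}\label{eq:sum}
\sum_i\psi_i(\sigma_{q_i}Z_i)=0\qquad(q\in U).
\end{equation}
The variables are separated, so each term is constant. We claim that the
$i$th term equals $\beta_i(Z_i(o_i))$ for a covector $\beta_i$ that is
independent of $Z$ and is nonzero if $\psi_i\ne0$. Given the claim,
\eqref{eq:count} and~\eqref{eq:sum} force every $\beta_i$ to vanish. Then
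$\psi=0$, as required.

\emph{Step 3: proof of the claim.} For a factor of the first kind,
$\psi_i$ factors through evaluation at $o_i$, and the claim follows
from~\eqref{eq:mirror}.

For $\Ke^n$, each $Z_i$ is a constant field $c$, and every $c$ occurs
by~\eqref{eq:count}. Put $\beta_i(c)=\psi_i(\sigma_{o_i}c)$. If
$\beta_i=0$, constancy shows that $\psi_i$ annihilates all the
fields~\eqref{eq:kepler}. These span $\aff(U_i)$, so $\psi_i=0$.

There remains a simply connected irreducible symmetric space $M$ of
dimension $n$ that is not a compact group. Let $\mathfrak g$ be its
algebra of Killing fields, with Killing form $B$. We may assume that
$\psi_i=B(Y,\cdot)$ with $0\ne Y\in\mathfrak g$. The map
$\mathrm{pr}_q:X\mapsto\tau_q(X(q))$ is a $B$-orthogonal projection of
rank $n$, and $B(Y,\mathrm{pr}_qX)=\varkappa\langle Y,X\rangle(q)$ for a
constant $\varkappa\ne0$. By~\eqref{eq:tau},
\begin{equation}\label{eq:B}
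\psi_i(\sigma_qZ_i)=B(Y,Z_i)-2\varkappa\langle Y,Z_i\rangle(q).
\end{equation}
So $\langle Y,Z_i\rangle$ is constant on $U_i$, and by analyticity on $M$.
Both fields are Killing fields, and therefore
\[
0=Y\langle Y,Z_i\rangle=\langle\nabla_YY,Z_i\rangle=-\tfrac12Z_i|Y|^2 .
\]
The fields $Z_i$ span near $o_i$. Hence $|Y|$ is a positive constant near
$o_i$, and so on $M$. Bochner's formula gives
$\mathrm{Ric}(Y,Y)=|\nabla Y|^2\ge0$. Thus $M$ is compact, and
$\mathfrak g$ is simple because $M$ is not a group.

We use the following result of Xu and Wolf~\cite[Theorem 1.1]{XW}. Let $G$
be a compact connected simple Lie group and $H$ a closed subgroup with
$0<\dim H<\dim G$. Give $G/H$ a normal metric. If a nonzero element of the
Lie algebra of $G$ generates a field of constant length, then the
universal cover of $G/H$ is an odd-dimensional round sphere or
$\mathrm{SU}(2j)/\mathrm{Sp}(j)$.

In our case the sphere is not $S^3$, so $\dim\mathfrak g=n(n+1)/2\ne2n$.
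For $\mathrm{SU}(2j)/\mathrm{Sp}(j)$ the number $\dim\mathfrak g=4j^2-1$
is odd, so again $\dim\mathfrak g\ne2n$. The average of $\mathrm{pr}_q$
over $M$ is $B$-symmetric, has trace $n$ and commutes with the adjoint
action. It therefore equals $(n/\dim\mathfrak g)I$. Averaging gives
$\varkappa\langle Y,Z_i\rangle=(n/\dim\mathfrak g)B(Y,Z_i)$,
and~\eqref{eq:B} becomes
\[
\psi_i(\sigma_qZ_i)=\varkappa\Big(\frac{\dim\mathfrak g}n-2\Big)
\langle Y(o_i),Z_i(o_i)\rangle .
\]
This is a nonzero covector applied to $Z_i(o_i)$, which proves the claim.
\end{proof}

\subsection{Global observers}

The last theorem solves Problem~\ref{p3} under Assumption~\ref{ass:V}.

\begin{theorem}\label{thm:global}
Let $Q$ be a symmetric space, let Assumption~\ref{ass:V} hold, and let
$a_0,a_1,k>0$. For every solution of~\eqref{eq:plant} and every initial
state of the observer~\eqref{eq:global}, the following hold.
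\begin{itemize}
\item[(a)] The error~\eqref{eq:error} satisfies~\eqref{eq:ode}, and
$\dist(\hat q,q)=\dist(o,\eta)$ and $|\hat v-v|=|W|$.
\item[(b)] The observer state exists as long as the plant state does. It
is bounded if the plant state is bounded.
\item[(c)] If the plant solution exists for all $t\ge0$ and the initial
error lies in the open full-measure set $\mathcal D$, then
$\dist(\hat q,q)$ and $|\hat v-v|$ tend to zero exponentially. If $Q$ is
simply connected with nonpositive curvature and
$V=\frac12\dist(o,\cdot)^2$, this holds for every initial error.
\item[(d)] If $a_1^2\le4a_0$, the error dynamics on all of $\mathcal D$
are differentially equivalent to $\dot\varepsilon=A\varepsilon$ on
$\Real^{2m}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\xi=\sigma_yZ-a_1\tau_y\alpha$. At the point $y$ we have
\[
\xi+Z=-a_1\alpha,\qquad\nabla(\xi-Z)=0,\qquad
f-\nabla_ZZ-\partial_tZ=-a_0\alpha .
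\]
Since $\gamma$ is an isometry, $d\gamma\,\alpha=\grad V(\eta)$.
Thus~\eqref{eq:key} is~\eqref{eq:ode}. The two equalities in (a) also hold
because $\gamma$ is an isometry.

For (b), put $J=\nabla Z(y)$. By~\eqref{eq:affine} and~\eqref{eq:global},
\[
D_tJ=-kJ+R(v,\hat v).
\]
Consider a forward time interval on which $(q,v)$ stays in a compact set.
The error stays in a sublevel set of $\mathcal H$, so $\hat v$ is bounded.
Hence $J$ is bounded. The Killing field $Z$ is determined by
$(y,\hat v,J)$, so it is bounded as well. The isometry $\gamma$ sends $q$
to $\eta$, and $\mathsf G$ acts properly, so $\gamma$ stays in a compact
set. This proves boundedness and excludes finite escape times.

Parts (c) and (d) follow from (a), (b) and Lemma~\ref{lem:ode}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Velocity estimation on the sphere}

Let $Q=S^m\subset\Real^{m+1}$, so that $\ddot q=-|\dot q|^2q+f(q,u)$ with
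$f$ tangent to the sphere. For $m=2$ this includes the forced spherical
pendulum. Write $\gamma(q)=\Gamma q$ and $Z(q)=\Omega q$, with
$\Gamma\in\mathrm{SO}(m+1)$ and $\Omega$ skew-symmetric. Put
$S=2yy^\top-I$, $a\wedge b=ab^\top-ba^\top$, $\hat q=\Gamma^\top o$ and
$V(\eta)=1-o^\top\eta$. Then~\eqref{eq:global} reads
\begin{align*}
\dot\Gamma&=\Gamma\,(S\Omega S+a_1\hat q\wedge y),\\
\dot\Omega&=(f(y,u)-\Omega^2y-a_0\hat q)\wedge y
 -\tfrac k2(\Omega+S\Omega S).
\end{align*}
For every motion of the plant, $\eta=\Gamma q$ and $W=\Gamma(v-\Omega q)$
satisfy
\[
\dot\eta=W+a_1(I-\eta\eta^\top)o,\qquad D_tW=a_0(I-\eta\eta^\top)o .
\]

By Theorem~\ref{thm:order}, the least local order under full actuation is
$m+m(m+1)/2$ for $m\ne3$, and is $6$ for $m=3$. A fully actuated spherical
pendulum thus needs five states, one more than the plant has. This count
concerns the states needed to define an autonomous error. Convergence can
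require fewer: the equations above can be implemented by integrating
$\hat q$ in place of $\Gamma$.

\subsection{Systems with two degrees of freedom}

For $m=2$, Theorem~\ref{thm:main} requires the metric to have locally
constant Gauss curvature $K$ or to be locally that of $\Br^2$. In the
second case $K=-2/r^2$, so $|dK|^2=-2K^3$.

The planar two-link arm, with elbow angle $\theta$, has the positive
definite inertia matrix
\[
\begin{pmatrix}a+2b\cos\theta&c+b\cos\theta\\c+b\cos\theta&c\end{pmatrix},
\qquad b\ne0 .
\]
Completing the square puts the metric in the local form
$ds^2+\rho^2d\phi^2$, where $\rho^2=a+2b\cos\theta$ and $s$ is a function
of $\theta$. The function $\rho$ is periodic in $s$ and nonconstant, so
$K=-\rho_{ss}/\rho$ takes both signs. By analyticity, $K$ is constant on
no open set. The identity $|dK|^2=-2K^3$ cannot hold on an open set
either, since it would then hold everywhere and exclude $K>0$. The arm
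therefore has no observer satisfying Definition~\ref{def:obs}, at any
state and of any order.

\section{Conclusions}

For mechanical systems with measured position and velocity-independent
forces, we have classified the metrics that allow an autonomous estimation
error with a measured position block. The mechanism is a reflection of the
estimated velocity field about the measurement. The conjugation in the
direct observer of Koldychev and Nielsen is the case of this reflection on
a group. For complete metrics it is available everywhere exactly on
locally symmetric spaces, and the only further local factors are the
brachistochrone and Kepler metrics. In all these cases the error dynamics
can be locally linearized. The least order for underactuated plants, and
the classification for velocity-dependent forces or partial position
measurements, remain open.

\end{document}
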